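# POSTERIOR CONTRACTION IN LINEAR INVERSE PROBLEMS BY THE CAUCHY–SCHWARZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the contraction lemma of Madhuresh, Vadlamani and Apte for linear inverse problems with nonconjugate priors. The proof multiplies the likelihood by a random factor which cancels in Bayes' formula. After that it needs only a one dimensional Gaussian integral and the Cauchy–Schwarz inequality. It uses no test, estimator, covering or concentration inequality. It works under the original assumptions and gives an explicit exponential bound at each noise level.

## 1. Introduction

A linear inverse problem asks for an unknown $u$, given a measurement of $Gu$. Here $G:\mathcal H_1\to\mathcal H_2$ is a bounded, injective linear operator between real separable Hilbert spaces, and the measurement is

$$y=Gu+\frac1{\sqrt n}Z, \tag{1}$$

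with $Z$ a white noise on $\mathcal H_2$. The Bayesian solution starts from a prior $\mu$ on $\mathcal H_1$ and conditions on $y$ to obtain the posterior $\mu_n^y$.

Suppose that the data come from a fixed element $u_0$. One would like to know how quickly the posterior gathers around $u_0$ as $n\to\infty$. When $G^{-1}$ is unbounded, closeness of $Gu$ to $Gu_0$ says little about $u-u_0$, and the prior has to make up the difference. Ray [12] gave general conditions under which it does so. Madhuresh, Vadlamani and Apte [11, Lemma 2.5] extended his theorem to a wider class of bases. Our purpose is to prove their lemma more simply.

Section 2 fixes the setting, reviews the earlier proofs and proves the lemma (Lemma 2.4 below). That proof relies on none of the cited papers. Section 3 is an illustration with Gaussian priors.

## 2. Consistency and contraction rates

### 2.1. Basic setup

As in [11], $G^TG$ has an orthonormal eigenbasis $\{e_i\}$ with eigenvalues $\rho_i^2$, where $\rho_i>0$. The vectors $f_i=Ge_i/\rho_i$ are then orthonormal, and $Gu=\sum_i\rho_i\langle u,e_i\rangle f_i$. We use the same notation for the norms and inner products of both spaces.

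White noise is the centred Gaussian process $(Z(w))_{w\in\mathcal H_2}$ with $\mathbb E Z(w)Z(w')=\langle w,w'\rangle$. Equation (1) means that we observe $y(w)=\langle Gu,w\rangle+Z(w)/\sqrt n$. We take $Z(Gu)=\sum_i\rho_i\langle u,e_i\rangle Z(f_i)$. This series converges almost surely for each $u$, so it gives a version that is jointly measurable in $u$ and the noise.

The prior $\mu$ is any Borel probability measure on $\mathcal H_1$, and it may depend on $n$. The posterior has $\mu$-density proportional to $\exp\big(n\,y(Gu)-\frac n2\|Gu\|^2\big)$. From now on $y=Gu_0+Z/\sqrt n$, and $\mathbb E$ is the expectation over $Z$. Substituting for $y$ and dropping factors free of $u$, we get

$$\frac{d\mu_n^y}{d\mu}(u)\ \propto\ \exp\Big(Z(\theta)-\tfrac12\|\theta\|^2\Big),\qquad \theta=\theta(u)=\sqrt n\,G(u-u_0). \tag{2}$$

### 2.2. Contraction rates and earlier proofs

We call $\xi_n$ a contraction rate if, for some constant $M$, the random variables $\mu_n^y\{u:\|u-u_0\|>M\xi_n\}$ tend to $0$ in probability.

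In [8], rates are read off from the explicit posterior of a Gaussian prior that is diagonal in $\{e_i\}$. In [12], the prior is general, and it is required to be well approximated in a basis $\{\varphi_j\}$ whose members are finite combinations of the $e_i$. In [11], finiteness is relaxed to a summability condition. Further variants are in [10].

These three papers on general priors follow the testing method of [3], with tests of the kind used in [4]. One builds a linear estimator, controls it by Borell's inequality, turns it into a test and bounds both errors of the test. One then shows that the denominator of Bayes' formula is large outside an exceptional event, and treats the numerator by a change of measure. Theorem 3.1 of [6] has a compact proof along these lines, which quotes Borell's inequality and the general testing theorems. In [7], the rate is deduced from a rate for the direct problem, which has to be proved first.

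There are also arguments without tests. The one in [13] takes square roots of posterior masses and sums over a covering by Hellinger balls. The recent one in [2] treats Gaussian priors by transport estimates and Poincaré inequalities.

Our proof borrows the following ideas.

- The dual vectors $\tilde h$ below are those of [12, 11]. Projecting the noise onto a finite dimensional subspace of $\mathcal H_2$ is as in [6].
- Square roots of posterior masses are used in [13]. A negative moment of the likelihood controls the denominator in, for example, [9], where it is combined with tests.
- Our weight is the exponential that occurs in Chernoff's bound for a chi-square variable.

What we add is to put this weight into both the numerator and the denominator of Bayes' formula. Its effect on the numerator is that of a test. Since it cancels, it leaves no error probability to estimate, and the sample space never has to be split.

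### 2.3. The contraction lemma

Let $\{\varphi_j\}$ be an orthonormal basis of $\mathcal H_1$, and let $P_k$ be the orthogonal projection onto $V_k=\operatorname{span}\{\varphi_1,\dots,\varphi_k\}$. Let $\epsilon_n,\xi_n$ be positive numbers, $k_n\to\infty$ positive integers, and $C,C_1,C_2,R$ positive constants. The three assumptions are those of [11]. The first asks for prior mass near the truth.

**Assumption 2.1.** $\mu\{u:\|G(u-u_0)\|\le\epsilon_n\}\ge e^{-Cn\epsilon_n^2}$.

The second asks that the prior be nearly finite dimensional.

**Assumption 2.2.** $k_n\le Rn\epsilon_n^2$, and $\mu\{u:\|u-P_{k_n}u\|>C_2\xi_n\}\le e^{-(C+4)n\epsilon_n^2}$.

The third relates the basis to the operator.

**Assumption 2.3.** For each $j$ we have $\sum_i\langle\varphi_j,e_i\rangle^2/\rho_i^2<\infty$, and the numbers

$$g_k=\max_{h\in V_k,\ \|h\|=1}\ \sum_i\frac{\langle h,e_i\rangle^2}{\rho_i^2} \tag{3}$$

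satisfy $\sqrt{g_{k_n}}\le C_1\xi_n/\epsilon_n$.

The display defining $g$ in [11] is misprinted: read literally, it is infinite for every ill posed problem. Formula (3) is the quantity used in the proof there.

**Lemma 2.4** (Contraction lemma). *Suppose that Assumptions 2.1–2.3 hold and that $\|u_0-P_{k_n}u_0\|\le C_3\xi_n$ for a constant $C_3$. Put*

$$t=(R+4)^{-1/2},\qquad M=C_2+C_3+C_1\sqrt{3(C+4)/t}.$$

*Then*

$$\mathbb E\,\mu_n^y\{u:\|u-u_0\|\ge M\xi_n\}\le\sqrt2\,e^{-3n\epsilon_n^2/4}. \tag{4}$$

*In particular, $\xi_n$ is a contraction rate.*

**Remark 2.5.** The last sentence is Lemma 2.5 of [11]. It follows from (4) because $n\epsilon_n^2\ge k_n/R\to\infty$. The bound (4) holds at every $n$ at which the assumed inequalities hold, so it is enough to have them for large $n$.

*Proof of Lemma 2.4.* Fix $n$ and write $k,\epsilon,\xi$ for $k_n,\epsilon_n,\xi_n$. Let

$$A=\{u:\|G(u-u_0)\|\le\epsilon\},\qquad B=\{u:\|u-u_0\|\ge M\xi\}.$$

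*The projection.* For $h\in V_k$ put $\tilde h=\sum_i\rho_i^{-1}\langle h,e_i\rangle f_i$. Then $\|\tilde h\|\le\sqrt{g_k}\,\|h\|$, and $\langle Gv,\tilde h\rangle=\langle v,h\rangle$ for all $v\in\mathcal H_1$. Let $Q$ be the orthogonal projection of $\mathcal H_2$ onto the $k$ dimensional space $W=\{\tilde h:h\in V_k\}$. For $h=P_kv$ we have $\|h\|^2=\langle QGv,\tilde h\rangle\le\sqrt{g_k}\,\|h\|\,\|QGv\|$. Hence

$$\|P_kv\|\le\sqrt{g_k}\,\|QGv\|\qquad(v\in\mathcal H_1). \tag{5}$$

*The weight.* Choose an orthonormal basis $w_1,\dots,w_k$ of $W$. With $\theta$ as in (2), define

$$\ell(u)=\exp\Big(Z(\theta)-\frac12\|\theta\|^2-\frac t2\sum_{j=1}^kZ(w_j)^2\Big).$$

The added term does not involve $u$, so $\mu_n^y(B)=\int_B\ell\,d\mu\big/\int\ell\,d\mu$.

We have $Z(\theta)=\sum_j\langle\theta,w_j\rangle Z(w_j)+Z(\theta-Q\theta)$, and the variables $Z(w_1),\dots,Z(w_k),Z(\theta-Q\theta)$ are independent. For $\zeta\sim N(0,1)$ and $s>-1$, completing the square gives

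$$\mathbb E\,e^{b\zeta-s\zeta^2/2}=(1+s)^{-1/2}\exp\Big(\frac{b^2}{2(1+s)}\Big).$$

Apply this with $s=\pm t$ to each $Z(w_j)$, and with $s=0$ to the remaining variable. Since $t\le\frac12$, we obtain

$$\mathbb E\,\ell(u)=(1+t)^{-k/2}\exp\Big(-\frac{t\|Q\theta\|^2}{2(1+t)}\Big)\le(1+t)^{-k/2}e^{-t\|Q\theta\|^2/3}, \tag{6}$$

$$\mathbb E\,\frac1{\ell(u)}=(1-t)^{-k/2}\exp\Big(\|\theta\|^2+\frac{t\|Q\theta\|^2}{2(1-t)}\Big)\le(1-t)^{-k/2}e^{3\|\theta\|^2/2}. \tag{7}$$

In particular, $\int\ell\,d\mu$ and $\int_A\ell^{-1}d\mu$ are almost surely finite.

*Cauchy–Schwarz, twice.* The inequality with respect to $\mu$ gives $\mu(A)^2\le\int\ell\,d\mu\,\int_A\ell^{-1}d\mu$. As $\mu_n^y(B)\le1$, it follows that

$$\mu_n^y(B)\le\sqrt{\mu_n^y(B)}\le\frac1{\mu(A)}\Big(\int_B\ell\,d\mu\Big)^{1/2}\Big(\int_A\ell^{-1}d\mu\Big)^{1/2}.$$

Now take expectations, and use the inequality with respect to the noise together with Tonelli's theorem. By (6), (7) and the bound $\|\theta\|^2\le n\epsilon^2$ on $A$,

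$$\big(\mathbb E\,\mu_n^y(B)\big)^2\le\frac{\int_B\mathbb E[\ell]\,d\mu\ \int_A\mathbb E[\ell^{-1}]\,d\mu}{\mu(A)^2}\le\frac{(1-t^2)^{-k/2}\,e^{3n\epsilon^2/2}}{\mu(A)}\int_Be^{-t\|Q\theta\|^2/3}\,d\mu. \tag{8}$$

*Inserting the assumptions.* Since $t^2\le\frac14$ and $k\le Rn\epsilon^2$, we have $(1-t^2)^{-k/2}\le e^{kt^2}\le e^{n\epsilon^2}$. By Assumption 2.1, the factor before the last integral in (8) is therefore at most $e^{(C+5/2)n\epsilon^2}$.

By Assumption 2.2, the points with $\|u-P_ku\|>C_2\xi$ contribute at most $e^{-(C+4)n\epsilon^2}$ to that integral. Every other point of $B$ has $\|P_k(u-u_0)\|\ge(M-C_2-C_3)\xi$, by the triangle inequality. For such a point, (5) and Assumption 2.3 give

$$\frac t3\|Q\theta\|^2\ge\frac{tn\,(M-C_2-C_3)^2\xi^2}{3g_k}=(C+4)\,n\,\frac{C_1^2\xi^2}{g_k}\ge(C+4)n\epsilon^2.$$

So the integral is at most $2e^{-(C+4)n\epsilon^2}$, and the right side of (8) is at most $2e^{-3n\epsilon^2/2}$. This is (4). $\square$

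## 3. Examples: Gaussian priors

We finish with the mildly ill posed case, $\rho_j\asymp j^{-\alpha}$ with $\alpha>0$. The rate below is known [8, 12, 11, 6], and the estimates that verify the assumptions are standard.

Fix $\delta>0$, define $\Gamma e_j=j^{-1-2\delta}e_j$, and let $\mu=N(0,\Lambda)$. The covariance $\Lambda$ need not commute with $G^TG$.

**Assumption 3.1.** $c^{-1}\Gamma\le\Lambda\le c\,\Gamma$ for some $c\ge1$.

The argument of [11, Section 3] compares $\Lambda$ with a diagonal covariance $G_1\asymp\Gamma$. It uses that $G_1^{-1/2}\Lambda G_1^{-1/2}$ is a boundedly invertible, trace class perturbation of the identity. This implies Assumption 3.1.

**Claim 3.2.** *Suppose that Assumption 3.1 holds and that $\sum_jj^{2\gamma}\langle u_0,e_j\rangle^2<\infty$ for some $\gamma>0$. Then $n^{-\min(\gamma,\delta)/(2\alpha+2\delta+1)}$ is a contraction rate.*

For $\delta=\gamma$ this is the minimax rate (see [12]). We use two classical facts about a closed, convex, symmetric set $K\subset\mathcal H_1$.

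(a) If $\Lambda\le\Lambda'$ are covariance operators, then $N(0,\Lambda)(K)\ge N(0,\Lambda')(K)$ [1, Section 3.3].

(b) We have $\mu(h+K)\ge e^{-|h|_\Lambda^2/2}\mu(K)$, where $|h|_\Lambda=\sup\{\langle h,x\rangle:\langle\Lambda x,x\rangle\le1\}$ is the Cameron–Martin norm [5, Section 2.6].

*Proof.* Lemma 2.4 does not require the prior to be diagonal in $\{\varphi_j\}$, so we may take $\varphi_j=e_j$. Put $\beta=\min(\gamma,\delta)$ and $a=\alpha+\delta+\frac12$, and choose

$$k=k_n=\lceil n^{1/(2a)}\rceil,\qquad \xi_n=k^{-\beta},\qquad \epsilon_n=Dk^{-\alpha-\beta},$$

where the constant $D$ is fixed below. Then $n\epsilon_n^2\asymp m:=k^{2\delta+1-2\beta}\ge k$, and $\sqrt{g_k}\asymp k^\alpha\asymp\xi_n/\epsilon_n$. The vector $h=P_ku_0$ satisfies

$$\|u_0-h\|\lesssim k^{-\beta},\qquad\|G(u_0-h)\|\lesssim k^{-\alpha-\beta},\qquad|h|_\Lambda^2\le c\sum_{j\le k}j^{1+2\delta}\langle u_0,e_j\rangle^2\lesssim m.$$

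Only the two prior probabilities remain. Let $U=\sqrt c\sum_jj^{-\delta-1/2}\eta_je_j$ with independent standard normal $\eta_j$, so that $U\sim N(0,c\Gamma)$.

Consider the event that $|\eta_j|\le(j/k)^a$ for all $j\le k$ and that $\sum_{j>k}j^{-2a}\eta_j^2$ is at most twice its mean. On it, $\|GU\|\lesssim k^{-\alpha-\delta}$. Since $\mathbb P(|\eta_j|\le x)\ge x/3$ for $0\le x\le1$, its probability is at least $\frac12\,3^{-k}(k!/k^k)^a\ge\frac12(3e^a)^{-k}$. Choosing first $D$ and then $C$ large, we get from (a) and (b)

$$\mu\{\|G(u-u_0)\|\le\epsilon_n\}\ge\mu\{\|G(u-h)\|\le\epsilon_n/2\}\ge\tfrac12(3e^a)^{-k}e^{-|h|_\Lambda^2/2}\ge e^{-Cn\epsilon_n^2}.$$

Next, $\mathbb E e^{x\eta_j^2}\le e^{2x}$ for $0\le x\le\frac14$. By (a) and Markov's inequality,

$$\mu\{\|u-P_ku\|>C_2\xi_n\}\le e^{-C_2^2m/(4c)}\,\mathbb E\exp\Big(\frac14\sum_{j>k}(k/j)^{2\delta+1}\eta_j^2\Big)\le\exp\Big(\frac k{4\delta}-\frac{C_2^2m}{4c}\Big).$$

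For large $C_2$ this is at most $e^{-(C+4)n\epsilon_n^2}$, and Lemma 2.4 applies. $\square$
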